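# Exact Break Dates from Inconsistent Clusters in High-Dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Break dates shared within latent groups of functional time series are usually estimated by clustering the series and pooling within clusters. The existing theory requires every series to be clustered correctly. We ask how much of the clustering can be wrong before the dates are, and answer the question for the least-squares estimator. For any fixed number of groups, the dates are recovered exactly under a spacing condition that involves neither dimension of the panel. For two groups with small jumps of equal strength and serially dependent Gaussian errors, we find the sharp condition. If the groups have equal size, both dates are exact with probability tending to one when the misclassification rate is below 35.5%, and they are not when it is above. If the sizes differ, the date of the larger group is always exact. If the smaller group holds less than 3.77% of the subjects, exact recovery is gained, lost and regained as the dates move apart. When two groups are fitted to a common break, one fitted date is exact and 27.03% of the subjects are assigned to a spurious date.

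*Keywords*: clustering, exact recovery, functional time series, misclassification, phase transition, structural breaks.

## 1 Introduction

A break in a single time series can typically be dated only up to a random error (Bai, 1997; Aue, Rice and Sönmez, 2018). A break common to many series can be dated exactly. This was shown by Bai (2010) and refined by Bhattacharjee, Banerjee and Michailidis (2017); sparse common breaks are treated in arXiv:2612.49789. Li, Li and Shang (2023) extend exact dating to functional time series whose break dates follow a latent group structure. They date each series, cluster the estimates, and pool the CUSUM statistics within clusters. Tang, Zhuang and Zhou (2026) use the same strategy. Both papers assume that distinct dates are a fixed fraction of the sample apart, and first prove that the whole partition is recovered. The theory of Okui and Wang (2021) for grouped panel regressions also rests on well-separated groups.

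In this paper we ask whether the dates can be right when the clusters are wrong. The question arises whenever two groups respond to an event a few periods apart, since a fixed proportion of the subjects is then misclassified however large the panel is. Experience with other clustering problems suggests a negative answer. Estimators that assign each unit to its best-fitting group are generally inconsistent when the groups overlap (Bryant and Williamson, 1978), and converge to pseudo-true values (Pollard, 1981; Bonhomme and Manresa, 2015). Dzemski and Okui (2021) obtain the parametric rate for group means in long panels with some misclassified units, but do not consider break dates.

We study the estimator that minimises the residual sum of squares jointly over dates and memberships. This is the measure of fit in the information criterion of Li, Li and Shang (2023). Bardwell et al. (2019) propose a joint minimisation of this kind for scalar panels and solve it as a $K$-median problem. In their simulations the fitted dates are very accurate although the fitted groups are imperfect.

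We show that the misclassification bias in the dates is exactly zero over a wide region, and we compute that region for two groups. Moving two fitted dates apart improves the fit, because each subject can then choose between two less correlated alternatives. For a smooth parameter, this first-order gain beats the second-order cost of leaving the truth. For a break date the cost is also of first order, and the estimator stays at the truth as long as the cost is the larger of the two. To our knowledge, neither exact dating by this estimator under persistent misclassification nor its threshold has been established before.

Section 2 gives the model and the estimator. Section 3 treats any fixed number of groups, Section 4 derives the sharp threshold for two groups, and Section 5 considers an over-specified group number. Section 6 concludes. The theorems are proved in Appendix A and the supporting propositions in Appendix B. Throughout, $\mathscr H$ is a separable Hilbert space of functions with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\|\cdot\|_O$ is the operator norm. We write $\|Y\|_{L^r}=(\mathsf E\|Y\|^r)^{1/r}$, $|\cdot|_r$ for the $\ell_r$-norm of a vector, and $x_+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal variable.

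## 2 Model and assumptions

We observe
$$X_{it}=\mu_i+\delta_iI(t>\tau_i)+\epsilon_{it}\in\mathscr H,\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{2.1}$$
The dates $\tau_i$ take $K_0$ integer values $b_1<\dots<b_{K_0}$ in $[2\alpha T,(1-2\alpha)T]$, where $K_0$ and $\alpha\in(0,1/4)$ are fixed. The groups $\mathcal C_k=\{i:\tau_i=b_k\}$ and the functions $\mu_i,\delta_i$ are unknown. A subject with $\delta_i=0$ may be counted in any group. Let $d=\min_k(b_{k+1}-b_k)$, with $d=T$ if $K_0=1$.

Let $\mathcal T$ be the set of integers in $[\alpha T,(1-\alpha)T]$. For $s\in\mathcal T$, let $\mathrm{SSR}_i(s)$ be the sum of squared residual norms of subject $i$ when separate means are fitted to $t\le s$ and $t>s$. Define
$$V(K)=\min_{s_1,\dots,s_K\in\mathcal T}\ \frac1{NT}\sum_{i=1}^N\min_{1\le k\le K}\mathrm{SSR}_i(s_k).\tag{2.2}$$
Let $\widehat b_1\le\dots\le\widehat b_K$ be any minimiser, and assign each subject to the first fitted date at which its residual sum is smallest. Each $\widehat b_k$ maximises the sum of squared norms of the variance-weighted functional CUSUMs over its own cluster. It is therefore a post-clustering pooled estimator, with the clusters chosen by least squares. Given the $\mathrm{SSR}_i(s)$, enumeration takes $O(NT^K)$ operations.

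**Assumption 1.** *The errors are $\epsilon_{it}=\sum_{j\in\mathbb Z}\mathbf A_{ij}\eta_{i,t-j}$. The $\eta_{it}$ are centred, independent over $(i,t)$ and identically distributed over $t$. The quantities $\sum_j(1+|j|)\|\mathbf A_{ij}\|_O$ and, for each $r$, $\mathsf E\|\eta_{it}\|^r$ are bounded uniformly in $i,N,T$.*

**Assumption 2.** *There are a constant $\pi_0>0$ and a number $v\in(0,1]$, which may depend on $N$ and $T$, such that $\|\delta_i\|^2\le v$ for all $i$ and $\sum_{i\in\mathcal C_k}\|\delta_i\|^2\ge\pi_0Nv$ for all $k$.*

Assumption 1 covers the errors in Theorem 4 of Li, Li and Shang (2023), which also assumes independence over subjects. Assumption 2 places no lower bound on individual jumps, so subjects without a break need not be screened out.

For the sharp constants we let the jumps shrink. Write $\mathbf A_i=\sum_j\mathbf A_{ij}$, and let $\boldsymbol\Omega_i=\mathbf A_i\mathsf{Cov}(\eta_{i0})\mathbf A_i'$ be the long-run covariance operator.

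**Assumption 3.** *(i) For all $i$, $\|\delta_i\|^2=v$ and $\langle\boldsymbol\Omega_i\delta_i,\delta_i\rangle=\sigma^2v$, where $\sigma>0$ is fixed. Moreover $N\to\infty$, $v\to0$ and $Tv\to\infty$.*

*(ii) Either $K_0=1$, or $K_0=2$ with*
$$|\mathcal C_2|/N\to q\in(0,1/2],\qquad v(b_2-b_1)/\sigma^2\to D\in(0,\infty).\tag{2.3}$$

Part (i) gives all subjects the same signal strength, while their jump directions and dynamics may differ. The dating error for one series is of order $\sigma^2/v$ (Aue, Rice and Sönmez, 2018), and $D$ measures the spacing in that unit. By time reversal, nothing is lost by letting the larger group break first.

## 3 Dating breaks without consistent clustering

As in Li, Li and Shang (2023), let $\widehat K$ minimise $\mathsf{IC}(K)=\ln V(K)+K\rho_{NT}$ over $1\le K\le\overline K$, where $\overline K\ge K_0$. For statements about this criterion we assume
$$N^{-1}\sum_{i=1}^N\mathsf E\|\epsilon_{i0}\|^2\to V_0>0.\tag{3.1}$$

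**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_0$, depending only on $\alpha,\pi_0,K_0$ and the bounds in Assumption 1, with the following property. Suppose that $dv^2\ge C_0$, or that the errors are serially independent and $dv\ge C_0$.*

*(i) With $K=K_0$ in (2.2), for every $r>0$,*
$$\mathsf P\big(\widehat b_k=b_k,\ k=1,\dots,K_0\big)\ge1-C_r(Nv)^{-r},\tag{3.2}$$
*where $C_r$ does not depend on $N,T,v$ or $d$.*

*(ii) Let $N,T\to\infty$ and let (3.1) hold. There is a constant $C'$ such that $\mathsf P(\widehat K=K_0)\to1$ whenever $C'\le T\rho_{NT}\le dv/C'$.*

For jumps of fixed size, a spacing of a constant number of periods suffices, and part (i) even allows $T$ to stay bounded. By comparison, Theorem 4 of Li, Li and Shang (2023) assumes, when every subject has a break, that $d$ is proportional to $T$, that $N^{1/2}v\to\infty$, and that $N=O(T^2)$ and $T=O(N^{3/2})$.

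To interpret the conditions, take serially independent Gaussian errors, and let each $\delta_i$ be an eigenfunction of the error covariance with eigenvalue $\sigma^2$ and $\|\delta_i\|^2=v$. Moving $b_k$ by one period gives a Kullback–Leibler divergence of $|\mathcal C_k|v/(2\sigma^2)$. Hence $Nv\to\infty$ is necessary for exact dating even when the groups are known. In the same model, any rule that classifies a subject between two dates $d$ periods apart has average error probability at least $\Phi(-\sqrt{dv}/(2\sigma))$. Theorem 1 therefore covers panels in which no method can cluster consistently.

## 4 Locating the threshold for two groups

Put $p=1-q$, and for $g>0$ define
$$e(g)=\Phi(-\sqrt g/2),\qquad \psi(g)=e(g)-\frac{\phi(\sqrt g/2)}{\sqrt g},\qquad H(g)=\mathsf E\big(\sqrt gZ-g/2\big)_+.\tag{4.1}$$
Differentiation gives $H'=-\psi/2$ and $\psi'(g)=\phi(\sqrt g/2)(1-g/4)/(2g^{3/2})$. Thus $\psi$ increases from $-\infty$ to
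$$q_*=\psi(4)=\Phi(-1)-\phi(1)/2\approx0.0377,$$
and then decreases to zero. Its only root is $g_*\approx1.498$.

Let $D_0=D_0(q)\in(0,g_*)$ be the root of
$$\psi(D)+q[1-2e(D)]=0.\tag{4.2}$$
The root is unique, because the left side increases on $(0,4]$ and is positive on $[g_*,\infty)$. For $q<q_*$, define $D_1\in(g_*,4)$ and $D_2>D_1$ by
$$\psi(D_1)=q,\qquad H(D_2)+qD_2/2=H(D_1)+qD_1/2.\tag{4.3}$$
For $q=q_*$ put $D_1=D_2=4$. Let
$$\mathcal E(q)=\begin{cases}(D_0,\infty),&q>q_*,\\ (D_0,D_1)\cup(D_2,\infty),&q\le q_*.\end{cases}\tag{4.4}$$

For $g\ge D$, let
$$G(g)=p\,\psi(g)+q\Big[\Phi(z)-\frac{\phi(z)}{\sqrt g}\Big],\qquad z=\frac{D-g/2}{\sqrt g}.\tag{4.5}$$
We show in Appendix B that when $D<D_0$, the function $G$ has a unique root $g_+>D$. The limiting gap between the two fitted dates is
$$\overline g=\begin{cases}g_+,&D<D_0,\\ D_1,&q<q_*\text{ and }D_1<D<D_2,\\ D,&\text{otherwise.}\end{cases}\tag{4.6}$$

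**Theorem 2.** *Let Assumptions 1 and 3 hold with $K=K_0=2$, and let $D\ne D_2$ if $q<q_*$. If $q<1/2$, then*
$$\frac v{\sigma^2}\big(\widehat b_1-b_1,\ \widehat b_2-b_1\big)\stackrel P\longrightarrow(0,\overline g).\tag{4.7}$$
*If $q=1/2$, the distance from the left side to $\{(0,\overline g),(D-\overline g,D)\}$ tends to zero in probability. When $\overline g=D$, the proportion of each group assigned to the wrong date converges in probability to $e(D)$.*

The limit depends on the errors only through $\sigma^2$. However, (4.7) locates the dates only to within $o_P(1/v)$ periods, which may be a growing number. The next theorem identifies the exact period.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $K=K_0=2$. Suppose that the $\eta_{it}$ are Gaussian and $Tv/\ln T\to\infty$.*

*(i) If $Nv\to\infty$, then*
$$\mathsf P\big(\widehat b_1=b_1,\ \widehat b_2=b_2\big)\to\begin{cases}1,&D\in\mathcal E(q),\\0,&D\text{ outside the closure of }\mathcal E(q).\end{cases}\tag{4.8}$$

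*(ii) If $q<1/2$ and $Nv^{1+\zeta}\to\infty$ for some $\zeta>0$, then $\mathsf P(\widehat b_1=b_1)\to1$ for every $D>0$.*

For equal groups, (4.2) reduces to $\phi(x)=x$ with $x=\sqrt D/2$. Hence $D_0\approx0.554$, and exact dating tolerates any misclassification rate below $e(D_0)\approx0.355$. Table 1 gives further solutions of (4.2) and (4.3).

**Table 1.** Normalised spacings at which both dates are exact (rounded)

| Share $q$ of the smaller group | $\mathcal E(q)$ | Misclassification rate at $D_0$ |
|---|---|---|
| 0.50 | $(0.55,\infty)$ | 35.5% |
| 0.25 | $(0.76,\infty)$ | 33.1% |
| 0.10 | $(1.04,\infty)$ | 30.5% |
| 0.02 | $(1.36,2.00)\cup(20.0,\infty)$ | 28.0% |

The estimator fails in two distinct ways. For $D<D_0$ the fitted dates are too far apart, and one of them carries the whole error even when the design is symmetric. For $D_1<D<D_2$ they are too close together, because the second date gains more by fitting noise in the large group than by fitting the break in the small group. A group with 2% of the subjects is thus dated exactly at $D=1.5$, wrongly at $D=10$, and exactly again at $D=25$.

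As $q\to0$, (4.3) gives $D_2\sim2H(g_*)/q\approx0.405/q$, so the constant in Theorem 1 must depend on the group shares. Since $D_0>0$, the order $1/v$ of its spacing condition for serially independent errors cannot be reduced for this estimator.

## 5 Fitting two groups to a common break

**Theorem 4.** *Let Assumptions 1 and 3 hold with $K_0=1$, and take $K=2$ in (2.2).*

*(i) The distance from $(v/\sigma^2)(\widehat b_1-b_1,\widehat b_2-b_1)$ to $\{(0,g_*),(-g_*,0)\}$ tends to zero in probability. The proportion of subjects assigned to the fitted date farther from $b_1$ converges in probability to $e(g_*)\approx0.2703$.*

*(ii) Under (3.1),*
$$T[\ln V(1)-\ln V(2)]\stackrel P\longrightarrow2H(g_*)\sigma^2/V_0\approx0.405\,\sigma^2/V_0.\tag{5.1}$$

*(iii) If the $\eta_{it}$ are Gaussian, $Tv/\ln T\to\infty$ and $Nv^{1+\zeta}\to\infty$ for some $\zeta>0$, then $\mathsf P(b_1\in\{\widehat b_1,\widehat b_2\})\to1$.*

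An over-specified fit therefore reports that about 27% of the subjects lead or lag the others by about $1.5\sigma^2/v$ periods. Adding subjects does not remove this artefact. By (5.1), the information criterion prefers the spurious split whenever $\limsup T\rho_{NT}<2H(g_*)\sigma^2/V_0$. The lower bound on the penalty in Theorem 1(ii) is thus of the right order.

With $x=\sqrt{g_*}/2$, the equation $\psi(g_*)=0$ reads $\phi(x)=2x\Phi(-x)$. The same equation gives the 27% rule for grouping normal observations (Kelley, 1939; Cox, 1957).

## 6 Conclusion

Least-squares estimation of grouped break dates does not need consistent clustering. For two groups we have determined when it is exact, apart from at most three boundary values of the spacing, and where the fitted dates go when it is not. The thresholds concern the global minimiser of (2.2), and we do not claim that they bind other estimators. The explicit constants are proved for at most two groups of equal signal strength. The limit (4.7) holds for general linear processes, whereas exactness all the way down to the threshold is proved only for Gaussian errors. Cross-sectional dependence is not covered.

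## Appendix A: Proofs of the main results

Constants $c,C,C_r$ are positive, may change between appearances, and do not depend on $i,N,T,v,d$. For $a\in\mathbb R^T$ write $X_i(a)=\sum_ta_tX_{it}$, and define $\epsilon_i(a)$ likewise. Let
$$u_s(t)=I(t>s)-\frac{T-s}T,\qquad w_s=|u_s|_2^2=\frac{s(T-s)}T,\qquad c_s=\frac{u_s}{\sqrt{w_s}}.$$
Put $v_i=\|\delta_i\|^2$, $\nu_{is}=\mathsf EX_i(c_s)$ and $Q_i(s)=\frac12\|X_i(c_s)\|^2$. Then $Q_i=m_i+n_i$, where
$$m_i(s)=\tfrac12\|\nu_{is}\|^2,\qquad n_i(s)=\langle\nu_{is},\epsilon_i(c_s)\rangle+\tfrac12\|\epsilon_i(c_s)\|^2.$$
Let
$$L_i(s)=Q_i(s)-Q_i(\tau_i),\qquad M_N(\mathbf s)=\frac1N\sum_{i=1}^N\max_kL_i(s_k),\qquad\widetilde M_N=M_N-\mathsf EM_N.$$
Since $\mathrm{SSR}_i(s)+2Q_i(s)$ does not depend on $s$, the fitted dates maximise $M_N$, and
$$V(K)=V^\circ-\frac2T\max_{\mathbf s\in\mathcal T^K}M_N(\mathbf s),\qquad V^\circ=\frac1{NT}\sum_{i=1}^N\mathrm{SSR}_i(\tau_i).\tag{A.1}$$
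The sum $\mathrm{SSR}_i(\tau_i)$ is $\sum_t\|\epsilon_{it}\|^2$ less two squared projections with bounded means. Hence $V^\circ\to V_0$ in probability under (3.1), by Chebyshev's inequality.

We use five propositions, which are proved in Appendix B.

**Proposition A.1.** *Let Assumptions 1 and 2 hold. For $s,t\in\mathcal T$, $h=|s-t|$ and $r\ge2$:*

*(i) $|c_s|_\infty\le CT^{-1/2}$, $|c_s-c_t|_1\le ChT^{-1/2}$, $\|\nu_{is}\|\le(Tv_i)^{1/2}$ and $\|\nu_{is}-\nu_{it}\|\le Ch(v_i/T)^{1/2}$.*

*(ii) $\|\epsilon_i(a)\|_{L^r}\le C_r|a|_2$. The cross-covariance operator of $\epsilon_i(a)$ and $\epsilon_i(a')$ has trace norm at most $C|a|_1|a'|_\infty$.*

*(iii) $|m_i(s)-m_i(t)|\le v_ih/2$ and $m_i(s)-m_i(\tau_i)\le-\alpha v_i|s-\tau_i|/2$.*

*(iv) $\|n_i(s)-n_i(t)\|_{L^r}\le C_r[(v_i+1/T)h]^{1/2}$ and $|\mathsf En_i(s)-\mathsf En_i(t)|\le Ch/T$.*

*(v) There are independent $R_i\ge0$ with $\|R_i\|_{L^r}\le C_r$ such that, for all $s\in\mathcal T$,*
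$$-R_i-v_i|s-\tau_i|\le L_i(s)\le R_i-\alpha v_i|s-\tau_i|/4.\tag{A.2}$$

**Proposition A.2.** *Let Assumptions 1 and 2 hold, with $Tv\ge1$. Fix $A,\gamma>0$. Let $B\subset\mathcal T^K$ be a product of integer intervals of length at most $A/v$, possibly single points, and let $\mathbf s^\circ\in B$. Then*
$$\max_{\mathbf s\in B}|\widetilde M_N(\mathbf s)-\widetilde M_N(\mathbf s^\circ)|=O_P(N^{-1/2}).$$
*If also $\mathsf EM_N(\mathbf s)-\mathsf EM_N(\mathbf s^\circ)\le-\gamma v|\mathbf s-\mathbf s^\circ|_1$ on $B$, then for every $r>0$,*
$$\mathsf P\big(M_N(\mathbf s)\ge M_N(\mathbf s^\circ)\text{ for some }\mathbf s\in B\setminus\{\mathbf s^\circ\}\big)\le C_r(Nv)^{-r}.\tag{A.3}$$

Under Assumption 3 we divide the data by $\sigma$, and so take $\sigma=1$. Write $x(s)=v(s-b_1)$, and set $q=0$ when $K_0=1$. With $W$ a two-sided standard Brownian motion, let
$$\Lambda_a(x)=W(x)-W(a)-|x-a|/2.$$
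This is the familiar limit process for a single break at $a$ (Bai, 1997; Aue, Rice and Sönmez, 2018). Define
$$M(x,y)=p\,\mathsf E\max\{\Lambda_0(x),\Lambda_0(y)\}+q\,\mathsf E\max\{\Lambda_D(x),\Lambda_D(y)\}.$$
For $x\ne y$ we have $\mathsf P(\Lambda_a(y)>\Lambda_a(x))=\Phi(z_a(x,y))$, where
$$z_a(x,y)=\frac{|x-a|-|y-a|}{2|y-x|^{1/2}}.$$

**Proposition A.3.** *Let Assumptions 1 and 3 hold. Along any sequence of subjects and dates such that*
$$x(\tau_i)\to a,\qquad x(t)\to x,\qquad x(s)\to y,\tag{A.4}$$
*$L_i(s)-L_i(t)$ converges in distribution to $\Lambda_a(y)-\Lambda_a(x)$. For every $A>0$,*
$$\max_{|x(t)|,|x(s)|\le A}\big|M_N(t,s)-M(x(t),x(s))\big|\stackrel P\longrightarrow0.\tag{A.5}$$

**Proposition A.4.** *The set $\mathcal M$ of maximisers of $M$ over $x\le y$ is*

- *$\{(0,g_*),(-g_*,0)\}$ if $q=0$;*
- *$\{(0,\overline g)\}$ if $0<q<1/2$, except that it is $\{(0,D_1),(0,D_2)\}$ when $q<q_*$ and $D=D_2$;*
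- *$\{(0,\overline g),(D-\overline g,D)\}$ if $q=1/2$.*

*In every case $\max M>\sup_xM(x,x)$.*

**Proposition A.5.** *Let Assumptions 1 and 3 hold, with Gaussian $\eta_{it}$ and $Tv/\ln T\to\infty$. Consider a sequence satisfying (A.4) with $x\ne y$, along which $\varsigma=\operatorname{sgn}(s+\frac12-\tau_i)$ is constant. With $z=z_a(x,y)$ and $g=|y-x|$,*
$$\frac2v\,\mathsf E\big[\max\{L_i(t),L_i(s+1)\}-\max\{L_i(t),L_i(s)\}\big]\to-\varsigma\,\Phi(z)+\operatorname{sgn}(y-x)\frac{\phi(z)}{\sqrt g}.\tag{A.6}$$

**Proof of Theorem 1.** (i) *Localisation.* By Proposition A.1(v) and the moment inequality (B.1), there is a constant $C_1$ such that $N^{-1}\sum_iR_i\le C_1$ with probability at least $1-C_rN^{-r}$. On this event, (A.2) gives, for all $K$ and $\mathbf s\in\mathcal T^K$,
$$M_N(\mathbf s)\le C_1-\frac{\alpha\pi_0v}4\sum_{j=1}^{K_0}\min_k|s_k-b_j|.\tag{A.7}$$
Also $M_N(\mathbf b)\ge0$ for $\mathbf b=(b_1,\dots,b_{K_0})$. Hence, when $K\ge K_0$, each true date lies within $h_1=4C_1/(\alpha\pi_0v)$ of a fitted date. This step uses no spacing condition.

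In both cases of the theorem, $Tv\ge dv\ge C_0$. Take $C_0\ge1$ so large that $h_1\le\alpha d/16$. For $K=K_0$, the estimator then lies in $B=\{\mathbf s\in\mathcal T^{K_0}:|\mathbf s-\mathbf b|_\infty\le h_1\}$.

*The mean of the criterion.* Fix $\mathbf s\in B$ and $i\in\mathcal C_j$, and put $h=|\mathbf s-\mathbf b|_1$. Let $\kappa$ be the first index maximising $Q_i(s_k)$. If $\kappa\ne j$, then $|s_\kappa-b_j|\ge3d/4$, and (A.2) forces $R_i\ge\alpha v_id/16$. Markov's inequality and $d\le T$ give
$$(v_i+1/T)\,\mathsf P(\kappa\ne j)\le C/d.\tag{A.8}$$
Put $\Delta_k=n_i(s_k)-n_i(b_k)$. We have $\max_kQ_i(s_k)-\max_kQ_i(b_k)\le Q_i(s_\kappa)-Q_i(b_\kappa)$. By Proposition A.1(iii) and (A.8),
$$\mathsf E\Big[\max_kL_i(s_k)-\max_kL_i(b_k)\Big]\le-\frac{\alpha v_i}2|s_j-b_j|+\frac{Ch}d+\mathsf E\Delta_\kappa.\tag{A.9}$$
By the Cauchy–Schwarz inequality, Proposition A.1(iv) and (A.8),
$$\mathsf E\Delta_\kappa\le\mathsf E\Delta_j+2\,\mathsf P(\kappa\ne j)^{1/2}\sum_k\|\Delta_k\|_{L^2}\le\frac{Ch}T+C\Big(\frac hd\Big)^{1/2}\le\frac{Ch}{\sqrt d},\tag{A.10}$$
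where the last step uses that $h$ is an integer.

For serially independent errors we improve (A.10). The dates $s_k$ cut $\{1,\dots,T\}$ into blocks of length at least $\alpha d$. Let $\mathcal G$ be generated by the block sums of the errors of subject $i$, and let $\Pi$ average a vector within blocks. Then $\kappa$ and $\epsilon_i(c_{s_k})$ are $\mathcal G$-measurable. Exchangeability within blocks gives $\mathsf E[\epsilon_i(a)\mid\mathcal G]=\epsilon_i(\Pi a)$.

The vector $a_k=\Pi(c_{b_k}-c_{s_k})$ satisfies
$$|a_k|_2\le(\alpha d)^{-1/2}|c_{b_k}-c_{s_k}|_1\le Ch(Td)^{-1/2}.$$
By Jensen's inequality, $\mathsf E[Q_i(b_k)\mid\mathcal G]\ge\frac12\|\nu_{ib_k}+\epsilon_i(c_{s_k})+\epsilon_i(a_k)\|^2$. Expanding the square gives
$$\mathsf E[\Delta_k\mid\mathcal G]\le\langle\nu_{is_k}-\nu_{ib_k},\epsilon_i(c_{s_k})\rangle-\langle\nu_{ib_k}+\epsilon_i(c_{s_k}),\epsilon_i(a_k)\rangle.$$
By Proposition A.1(i)–(ii), $d\le T$ and $Tv\ge1$, the right side has $L^1$-norm at most $Ch(v/d)^{1/2}$. Summing over the events $\{\kappa=k\}$ gives
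$$\mathsf E\Delta_\kappa\le Ch(v/d)^{1/2}.\tag{A.11}$$

Now average (A.9) over $i$, using (A.10) when $dv^2\ge C_0$ and (A.11) in the other case. For large $C_0$,
$$\mathsf EM_N(\mathbf s)-\mathsf EM_N(\mathbf b)\le-\alpha\pi_0vh/4.$$
Proposition A.2 gives (3.2).

(ii) On the event where (A.7) holds, (A.1) shows that $V^\circ-2C_1/T\le V(K)\le V^\circ$ for all $K\ge K_0$. If $K<K_0$, two true dates share a nearest fitted date, so the sum in (A.7) is at least $d$. Since $h_1\le d/2$, it follows that $V(K)\ge V^\circ+\alpha\pi_0dv/(4T)$. With probability tending to one, therefore, $\ln V(K)-\ln V(K_0)$ is at least $-C/T$ for all $K>K_0$ and at least $c\,dv/T$ for all $K<K_0$. The claim follows for large $C'$. ∎

**Proof of Theorem 2.** We show, for every $D$ and also for $K_0=1$, that
$$\operatorname{dist}\big((x(\widehat b_1),x(\widehat b_2)),\mathcal M\big)\stackrel P\longrightarrow0.\tag{A.12}$$
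Assumption 3 implies Assumption 2 for large $N$. By (A.7), one fitted date is within $h_1$ of $b_1$ with probability tending to one. If $|t-b_1|\le h_1$ and $|x(s)|>A$, then (A.2) gives
$$M_N(t,s)\le M_N(t,t)+\frac1N\sum_{i=1}^N(2R_i+C-\alpha A/4)_+.$$
The last term does not involve $s$ or $t$, and its mean tends to zero as $A\to\infty$, uniformly in $N$. By (A.5) and the strict inequality in Proposition A.4, the rescaled estimator is tight. Since $M$ is continuous, (A.5) yields (A.12). Proposition A.4 identifies the limits.

For the assignments, fix $(x,y)\in\mathcal M$ and dates with $x(t)\to x$ and $x(s)\to y$. Let $Y_i=L_i(s)-L_i(t)$. Let $O_i$ be the largest change in $Y_i$ when each date moves by at most $\varepsilon/v$, where $\varepsilon\le1$. Proposition A.1 and (B.2) give $\|O_i\|_{L^2}\le C\sqrt\varepsilon$.

The assignment of subject $i$ is constant on this neighbourhood unless $|Y_i|\le O_i$. As $Y_i$ has a nondegenerate normal limit, $\limsup_N\max_i\mathsf P(|Y_i|\le O_i)\to0$ as $\varepsilon\to0$. By independence and Proposition A.3, the proportion of the group at $a$ with $Y_i>0$ converges in probability to $\Phi(z_a(x,y))$. Together with (A.12), this gives the limiting assignments. At $(0,D)$ the wrong date is chosen with limiting frequency $e(D)$ in each group. ∎

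**Proof of Theorem 3.** Proposition A.5 holds along every sequence of subjects, so it may be averaged within each group.

(i) Outside the closure of $\mathcal E(q)$ we have $\overline g\ne D$, and the claim follows from Theorem 2.

Let $D\in\mathcal E(q)$, and write $e=e(D)$ and $\psi=\psi(D)$. Consider points $\mathbf s$ with $v|\mathbf s-\mathbf b|_1\to0$, and move one coordinate by one period away from its true value. By (A.6), $2/v$ times the change in $\mathsf EM_N$ has the following limit.

| | Move to the left | Move to the right |
|---|---|---|
| First date | $-\psi-p(1-2e)$ | $\psi-p$ |
| Second date | $\psi-q$ | $-\psi-q(1-2e)$ |

On $\mathcal E(q)$ we have $-q(1-2e)<\psi<q$. The first inequality follows from (4.2). The second holds because $\{\psi\ge q\}$ is empty for $q>q_*$ and is otherwise contained in $[D_1,D_2]$; see the proof of Proposition A.4. Since $p\ge q$, all four limits are negative.

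Consequently there are $\varepsilon,\gamma>0$ such that, for large $N$, every outward move within $\{|\mathbf s-\mathbf b|_\infty\le\varepsilon/v\}$ lowers $\mathsf EM_N$ by at least $\gamma v$. Otherwise a subsequence with $\varepsilon,\gamma\to0$ would contradict one of the four limits. Summing along a monotone lattice path from $\mathbf b$ to $\mathbf s$ verifies the condition of Proposition A.2 on this box. The claim follows from (A.3) and (A.12).

(ii) Let $(0,g)\in\mathcal M$, and put
$$z_a=z_a(0,g),\qquad P_a=\Phi(z_a),\qquad k=\frac{p\phi(z_0)+q\phi(z_D)}{\sqrt g}.$$
Then $e(g)=P_0\le P_D\le1-e(g)$. The right derivative of $y\mapsto2M(0,y)$ at $g$ is $k-pP_0\pm qP_D$, and it is not positive. Hence $k\le pP_0+qP_D$.

By (A.6), the limits for outward moves of the first date near $(0,g)$, to the right and to the left respectively, are
$$-p(1-P_0)+q(1-P_D)-k<0$$
and
$$k-p(1-P_0)-q(1-P_D)\le2(pP_0+qP_D)-1\le-(p-q)[1-2e(g)]<0.$$
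As in part (i), there are $\varepsilon,\gamma>0$ such that, for large $N$,
$$\mathsf EM_N(s_1,s_2)-\mathsf EM_N(b_1,s_2)\le-\gamma v|s_1-b_1|$$
whenever $|x(s_1)|\le\varepsilon$ and $|x(s_2)-g|\le\varepsilon$. Apply (A.3) to each of the $O(1/v)$ values of $s_2$. The total failure probability is $O(v^{-1}(Nv)^{-r})$, which tends to zero for $r>1/\zeta$. Since $\mathcal M$ is finite, (A.12) completes the proof. ∎

**Proof of Theorem 4.** Part (i) follows from (A.12), Proposition A.4 and the assignment argument in the proof of Theorem 2.

By (A.5), (A.7) and (A.12), the maximum of $M_N$ converges in probability to $\sup_xM(x,x)=0$ for $K=1$ and to $M(0,g_*)=H(g_*)$ for $K=2$. Part (ii) follows from (A.1) after restoring the factor $\sigma^2$.

The proof of Theorem 3(ii) applies with $q=0$ at $(0,g_*)$, and by time reversal at $(-g_*,0)$. This proves (iii). ∎

## Appendix B: Proofs of the propositions

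We use two standard inequalities. For independent centred $\mathscr H$-valued $Y_j$ and $r\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_jY_j\Big\|_{L^r}\le C_r\Big(\sum_j\|Y_j\|_{L^r}^2\Big)^{1/2}.\tag{B.1}$$
Next, let $Y$ be a real process on a box in $\mathbb Z^K$ of $\ell_1$-diameter at most $h$. Suppose that $\|Y(\mathbf s)-Y(\mathbf t)\|_{L^r}\le a|\mathbf s-\mathbf t|_1^{1/2}$ for some $r>2K$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives
$$\Big\|\max_{\mathbf s,\mathbf t}|Y(\mathbf s)-Y(\mathbf t)|\Big\|_{L^r}\le C_{r,K}\,a\,h^{1/2}.\tag{B.2}$$
We drop the subject index where possible.

**Proof of Proposition A.1.** Part (i) follows from $\nu_s=(u_\tau^\top c_s)\delta$ and the bounds $|u_s|_\infty\le1$, $|u_s-u_t|_1\le2h$, $|w_s-w_t|\le h$ and $\alpha T/2\le w_s\le T$. It implies $|c_s-c_t|_2^2\le Ch/T$.

For (ii), write $\epsilon(a)=\sum_j\mathbf A_j\sum_ta_t\eta_{t-j}$ and apply (B.1) to each inner sum. The covariance bound follows from
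$$\sum_j(1+|j|)\,\|\mathsf{Cov}(\epsilon_0,\epsilon_j)\|_{\rm tr}\le\Big(\sum_j(1+|j|)\|\mathbf A_j\|_O\Big)^2\mathsf E\|\eta_0\|^2.\tag{B.3}$$

Since $u_s^\top u_t=s(T-t)/T$ for $s\le t$,
$$m(\tau)-m(s)=\frac{v_i}2|s-\tau|\times\begin{cases}(T-\tau)/(T-s),&s\le\tau,\\ \tau/s,&s\ge\tau.\end{cases}\tag{B.4}$$
The last factor lies in $[\alpha,1]$. For real $s\ne\tau$, $|m'(s)|$ equals $v_i/2$ times the square of that factor. This proves (iii).

Part (iv) follows from (i), (ii), $h\le T$ and the identity
$$n(t)-n(s)=\langle\nu_s,\epsilon(c_t-c_s)\rangle+\langle\nu_t-\nu_s,\epsilon(c_t)\rangle+\tfrac12\langle\epsilon(c_t-c_s),\epsilon(c_t+c_s)\rangle.\tag{B.5}$$

For (v), put
$$R=\max_{s\in\mathcal T}\big\{|n(s)-n(\tau)|-\alpha v_i|s-\tau|/4\big\}.$$
Then (A.2) follows from (iii). Let $Y_l$ be the maximum of $|n(s)-n(\tau)|$ over $|s-\tau|\le2^l/(v_i+1/T)$. By (iv) and (B.2), $\|Y_l\|_{L^r}\le C_r2^{l/2}$ for every $r$. If $v_i\le1/T$, then $R\le Y_1$. Otherwise
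$$R\le Y_0+\sum_{l\ge1}(Y_l-\alpha2^l/16)_+.$$
Since $(y-b)_+\le y^3/b^2$ for $y\ge0$ and $b>0$, the $l$-th summand has $L^r$-norm at most $C_r2^{-l/2}$. ∎

**Proof of Proposition A.2.** For $\mathbf s,\mathbf t\in B$, Proposition A.1(iii)–(iv) bounds the $L^r$-norm of $\max_kL_i(s_k)-\max_kL_i(t_k)$ by $C_r(v|\mathbf s-\mathbf t|_1)^{1/2}$. By independence over $i$, (B.1) and (B.2), for $r>K$,
$$\Big\|\max_{\mathbf s\in B,\ |\mathbf s-\mathbf s^\circ|_1\le h}|\widetilde M_N(\mathbf s)-\widetilde M_N(\mathbf s^\circ)|\Big\|_{L^{2r}}\le C_r(vh/N)^{1/2}.$$
Taking $h=KA/v$ gives the first claim.

On the shell $2^l\le|\mathbf s-\mathbf s^\circ|_1<2^{l+1}$, the event in (A.3) requires a fluctuation of at least $\gamma v2^l$. By Markov's inequality this has probability at most $C_r(Nv2^l)^{-r}$. Summing over $l\ge0$ proves (A.3) for $r>K$. Smaller $r$ follow because probabilities are at most one. ∎

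**Proof of Proposition A.3.** Under (A.4), $h=|s-t|=O(1/v)=o(T)$. The functions $\nu_s,\nu_{s+1},\nu_t$ are all of the form $(1+o(1))\sqrt{w_s}\,\delta$, with scalar $o(1)$ terms. The definition of $c_s$ gives
$$\sqrt{w_s}\,(c_s-c_t)=\operatorname{sgn}(t-s)\mathbf 1_J+a',\qquad|a'|_\infty\le Ch/T,\tag{B.6}$$
where $J$ is the set of integers in $(\min(s,t),\max(s,t)]$.

The last two terms of (B.5), and the contribution of $a'$ to the first, are $O((Tv)^{-1/2})$ in $L^2$. Hence
$$n(s)-n(t)=\operatorname{sgn}(t-s)\sum_{j\in J}\langle\delta,\epsilon_j\rangle+o_{L^2}(1).$$
As in the Beveridge–Nelson decomposition (Phillips and Solo, 1992), $\sum_{j\in J}(\epsilon_j-\mathbf A\eta_j)$ is bounded in $L^2$, because shifting $J$ by $l$ alters at most $2|l|$ terms. Since $\|\delta\|\to0$, we may replace $\epsilon_j$ by $\mathbf A\eta_j$. The resulting sum has variance $hv\to|y-x|$, and Lyapunov's theorem applies. Together with (B.4), this proves the first claim.

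The second moments are bounded, and $\mathsf EL(t)\to-|x-a|/2$ by (B.4) and Proposition A.1(iv). Therefore
$$\mathsf E\max\{L(t),L(s)\}=\mathsf EL(t)+\mathsf E[L(s)-L(t)]_+\to\mathsf E\max\{\Lambda_a(x),\Lambda_a(y)\}.$$
This holds along every sequence, so it is uniform over subjects and bounded rescaled dates. Proposition A.2 and $\widetilde M_N(b_1,b_1)=O_P(N^{-1/2})$ now give (A.5). ∎

**Proof of Proposition A.4.** *Step 1: the best position for a given gap.* Let $g=y-x>0$ and $c=(x+y)/2$. Writing a maximum as half the sum plus half the absolute difference, we obtain
$$2M(x,y)=pf(c)+qf(c-D),\qquad f(c)=\mathsf E\big|\min(|c|,g/2)+\sqrt gZ\big|-\max(|c|,g/2).$$
The function $f$ is even. On $[-g/2,g/2]$ it is strictly convex with $|f'|<1$, and outside this interval it decreases in $|c|$ with unit slope. Its maximum $2H(g)$ is attained only at $\pm g/2$. For $q=0$ this identifies $\mathcal M$, because $H$ is maximised only at $g_*$.

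Let $q>0$. As a function of $c$, $2M$ is convex between consecutive points of the set
$$\{-g/2,\ \ g/2,\ \ D-g/2,\ \ D+g/2\},$$
and it decreases strictly away from their convex hull. Its values at these four points, in the order listed, are $2H(g)$ minus
$$qD,\quad q\ell,\quad p\ell,\quad pD,\qquad\text{where }\ell=f(-g/2)-f(D-g/2).$$
Here $0\le\ell<D$, and $\ell=0$ only if $g=D$. Thus $c=g/2$, that is $x=0$, is always optimal.

A convex function with an interior maximum on an interval is constant there. So this optimum is unique if $q<1/2$ or $g=D$. If $q=1/2$ and $g>D$, the only other optimum is $c=D-g/2$, by strict convexity between the two. Step 3 shows that gaps $g<D$ are not optimal when $q=1/2$.

It remains to maximise
$$F(g)=M(0,g)+qD/2=pH(g)+q\,\mathsf E\big(\sqrt gZ+\min(g,D)-g/2\big)_+.$$
We have $\sup_xM(x,x)=-qD/2$ and $F(g)>0$ for $g>0$, also when $q=0$. This proves the last assertion of the proposition.

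*Step 2: gaps $g\ge D$.* Here $F'=-G/2$, with $G$ from (4.5). We claim that
$$G(g)\le0\quad\Longrightarrow\quad G'(g)>0.\tag{B.7}$$
Put $t=\sqrt g$ and $z_a=a/t-t/2$ for $a\in\{0,D\}$, so that $|z_a|\le t/2$. Let $\omega_0,\omega_D$ be probability weights proportional to $p\phi(z_0)$ and $q\phi(z_D)$. The function
$$S(z)=\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{uz-u^2/2}\,du$$
is increasing and convex, and its tangent at zero gives $S(z)\ge\sqrt{\pi/2}+z$. The sign of $G(g)$ is that of $t\sum_a\omega_aS(z_a)-1$. Also
$$\frac{\mathrm d}{\mathrm dg}\Big[\Phi(z_a)-\frac{\phi(z_a)}t\Big]=\frac{\phi(z_a)}{2t^3}\big[1-(z_a+t)^2\big],$$
so the sign of $G'(g)$ is that of $1-\sum_a\omega_a(z_a+t)^2$.

Suppose $G(g)\le0$. Then $tS(-t/2)\le1$, so $\psi(g)\le0$ and $g\le g_*<2$. If $t<2/3$, then $(z_a+t)^2\le9t^2/4<1$. If $2/3\le t\le\sqrt2$, the tangent bound gives $\sum_a\omega_az_a\le1/t-\sqrt{\pi/2}$, and hence
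$$\sum_a\omega_a(z_a+t)^2\le\frac{5t^2}4+2-\sqrt{2\pi}\,t.$$
The right side is convex in $t$, below $0.89$ at $t=2/3$, and below $0.96$ at $t=\sqrt2$. This proves (B.7).

By (B.7), $G$ has at most one zero on $[D,\infty)$ and is positive after it. We have also seen that $G(g)>0$ for $g>g_*$. The value $G(D)$ is the left side of (4.2). Therefore $F$ decreases strictly on $[D,\infty)$ if $D\ge D_0$. If $D<D_0$, its unique maximiser on $[D,\infty)$ is the unique root $g_+>D$ of $G$.

*Step 3: gaps $g\le D$.* Here $F(g)=H(g)+qg/2$, whose derivative is $[q-\psi(g)]/2$. If $q\ge q_*$, this function increases strictly.

If $q<q_*$, it increases up to $D_1$, decreases up to the larger root of $\psi=q$, and then increases to infinity. So $D_2$ is well defined and exceeds that root. The unique maximiser on $[0,D]$ is $D$ when $D\le D_1$ or $D>D_2$, and it is $D_1$ when $D_1<D<D_2$. At $D=D_2$ both $D_1$ and $D_2$ are maximisers.

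Since $D_0<g_*<D_1$, Steps 2 and 3 give (4.6), and Step 1 gives $\mathcal M$. ∎

**Proof of Proposition A.5.** The increment in (A.6) is of order $v$, which is too small to be read off from Proposition A.3. We compute it by two Gaussian integrations by parts. The second is the usual device from Malliavin calculus for representing a density (Nualart, 2006, Section 2.1).

*Step 1: orders of magnitude.* Let $Y=Q(s)-Q(t)$ and $\xi=Q(s+1)-Q(s)$. The expectation in (A.6) is $\mathsf E[(Y+\xi)_+-Y_+]$. With $\lambda=(Tv)^{1/2}$, write $Y=\langle U_1,U_2\rangle$ and $\xi=\langle U_3,U_4\rangle$, where
$$U_1=\lambda X(c_s-c_t),\quad U_2=\frac{X(c_s+c_t)}{2\lambda},\quad U_3=\lambda X(c_{s+1}-c_s),\quad U_4=\frac{X(c_{s+1}+c_s)}{2\lambda}.$$
These elements are jointly Gaussian. Let $\widetilde U_j=U_j-\mathsf EU_j$, and define the bilinear forms $\Sigma_j(f_1,f_2)=\mathsf{Cov}(\langle U_3,f_1\rangle,\langle U_j,f_2\rangle)$. Proposition A.1(i)–(ii) gives the following bounds.

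| | $j=1$ | $j=3$ | $j=2,4$ |
|---|---|---|---|
| Norm of $\mathsf EU_j$ | $O(1)$ | $O(v)$ | $O(1)$ |
| $L^r$-norm of $\widetilde U_j$ | $O(1)$ | $O(v^{1/2})$ | $O(\lambda^{-1})$ |
| Trace norm of $\Sigma_j$ | $O(v)$ | $O(v)$ | $O(v\lambda^{-2})$ |

Write $\langle\widetilde U_1,\mathsf EU_2\rangle=\beta Z$ with $\beta>0$ and $Z$ standard normal. By (B.3) and (B.6), $\beta^2\to g$. For $\theta\in[0,1]$ put $Y_\theta=Y+\theta\xi$. Then
$$Y_\theta=\sqrt g\,(z+Z)+o_{L^r}(1).\tag{B.8}$$
This bound and all those below are uniform in $\theta$.

*Step 2: the first integration by parts.* Let $f$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[v^2,\infty)$, with $f'\le Cv^{-2}$. Its primitive vanishing at zero differs from the positive part by at most $v^2$. Hence
$$\mathsf E[(Y+\xi)_+-Y_+]=\int_0^1\mathsf E[\xi f(Y_\theta)]\,d\theta+O(v^2).\tag{B.9}$$
By (B.4) and the table,
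$$\langle\mathsf EU_3,U_4\rangle=m(s+1)-m(s)+o_{L^r}(v)=-\varsigma v/2+o_{L^r}(v).$$
Gaussian integration by parts, applied to the coordinates of $\widetilde U_3$ in an orthonormal basis, gives
$$\mathsf E[\langle\widetilde U_3,U_4\rangle f(Y_\theta)]=\operatorname{tr}(\Sigma_4)\,\mathsf Ef(Y_\theta)+v\,\mathsf E[f'(Y_\theta)\Gamma_\theta],$$
where
$$v\Gamma_\theta=\Sigma_1(U_4,U_2)+\Sigma_2(U_4,U_1)+\theta\Sigma_3(U_4,U_4)+\theta\Sigma_4(U_4,U_3).$$
Since $\operatorname{tr}(\Sigma_4)=o(v)$ and $\mathsf Ef(Y_\theta)\to\Phi(z)$ by (B.8),
$$v^{-1}\mathsf E[\xi f(Y_\theta)]=-\frac\varsigma2\Phi(z)+\mathsf E[f'(Y_\theta)\Gamma_\theta]+o(1).\tag{B.10}$$

By the table,
$$v\Gamma_\theta=\Sigma_1(\mathsf EU_4,\mathsf EU_2)+\theta\Sigma_3(\mathsf EU_4,\mathsf EU_4)+o_{L^r}(v).$$
Let $\gamma_j=v^{-1}\mathsf{Cov}(\langle\delta,\epsilon_0\rangle,\langle\delta,\epsilon_j\rangle)$. This sequence is even, sums to $\sigma^2=1$, and has uniformly summable tails by (B.3). Apply (B.6) to both $c_s-c_t$ and $c_s-c_{s+1}$. By Proposition A.1(ii), the remainders contribute $O(vh/T)=o(v)$ to the two covariances, where $h=|s-t|\to\infty$.

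Up to $o(1)$, therefore, $v^{-1}\Sigma_3(\mathsf EU_4,\mathsf EU_4)$ equals $\gamma_0$. Likewise $v^{-1}\Sigma_1(\mathsf EU_4,\mathsf EU_2)$ equals $\sum_{j=1}^h\gamma_j$ if $t<s$, and $-\sum_{j=0}^{h-1}\gamma_j$ if $t>s$. In both cases
$$\Gamma_\theta=\overline\Gamma_\theta+o_{L^r}(1),\qquad\overline\Gamma_\theta=\tfrac12\operatorname{sgn}(y-x)+(\theta-\tfrac12)\gamma_0.\tag{B.11}$$

*Step 3: the second integration by parts.* Write $U_j=U_j^\circ+Z\dot U_j$ with $\dot U_j=\mathsf E[ZU_j]$. The $U_j^\circ$ are jointly independent of $Z$, and $\|\dot U_j\|\le\|\widetilde U_j\|_{L^2}$. Let a dot denote differentiation in $Z$ with the $U_j^\circ$ held fixed. Since $\langle\dot U_1,\mathsf EU_2\rangle=\beta$,
$$\dot Y_\theta=\beta+\langle\dot U_1,\widetilde U_2\rangle+\langle U_1,\dot U_2\rangle+\theta\langle\dot U_3,U_4\rangle+\theta\langle U_3,\dot U_4\rangle.$$
By the table, $\dot Y_\theta$ is normal with mean $\sqrt g+o(1)$ and variance $O(\lambda^{-2})$. The table also gives $\ddot Y_\theta=o(1)$ and $\dot\Gamma_\theta=o_{L^r}(1)$.

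Choose a smooth compactly supported $\chi$ with $\chi(u)=1/u$ for $|u-\sqrt g|\le\sqrt g/2$. For large $N$, the event $\dot Y_\theta\chi(\dot Y_\theta)\ne1$ has probability at most $2e^{-c\lambda^2}$. This is smaller than every power of $v$, because $\lambda^2/\ln T\to\infty$ and $v\ge1/T$. As $f'\le Cv^{-2}$, we may insert the factor $\dot Y_\theta\chi(\dot Y_\theta)$ at a cost of $o(1)$ and then integrate by parts in $Z$:
$$\mathsf E[f'(Y_\theta)\Gamma_\theta]=\mathsf E\Big[f(Y_\theta)\big\{Z\chi(\dot Y_\theta)\Gamma_\theta-\chi'(\dot Y_\theta)\ddot Y_\theta\Gamma_\theta-\chi(\dot Y_\theta)\dot\Gamma_\theta\big\}\Big]+o(1).$$
By (B.8) and (B.11), the right side equals
$$\frac{\overline\Gamma_\theta}{\sqrt g}\,\mathsf E[Z\,I(Z>-z)]+o(1)=\overline\Gamma_\theta\frac{\phi(z)}{\sqrt g}+o(1).$$
Substitute this in (B.10) and then in (B.9). The term $(\theta-\frac12)\gamma_0$ integrates to zero, and (A.6) follows. ∎
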